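\documentclass[conference,onecolumn,10pt]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Hi}{\mathcal{H}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\popt}{\bar p_{\mathrm{opt}}}
\newcommand{\Iopt}{\bar I_{\mathrm{opt}}}

\begin{document}

\title{Threshold Sampling through Queues with I.I.D.\ Service Times: An Elementary Proof of Optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give an elementary proof of a theorem of Sun and Cyr on discrete-time sampling through a queue. The service times are i.i.d.\ with finite positive mean, the age penalty is any non-decreasing function, and the minimum time-average expected penalty is finite. The theorem says that a threshold policy attains this minimum and that the threshold equals the minimum. Our proof writes the expected penalty between two deliveries as a weighted sum in which the policy affects only the weights. Each weight is confined to a fixed interval, and the threshold policy puts every weight at the better endpoint. The proof needs no Markov decision theory, renewal theory, or fractional programming lemma, and no reduction to a smaller class of policies. It also shows that the threshold policy is optimal among all causal policies, whether or not they are regenerative.
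\end{abstract}

\section{Introduction}

A receiver that monitors a source through a queue always acts on old data. The \emph{age of information} $\Delta_n$ records how old: it is the time, at instant $n$, since the freshest delivered sample was taken \cite{Kaul}. When the sampler decides when to sample, keeping the server busy need not minimize the average age. It can be better to pause after a short service \cite{Yates,UoW}.

Sun and Cyr \cite{SC18} found the best way to pause in discrete time, for i.i.d.\ service times and an arbitrary non-decreasing penalty $p(\Delta_n)$. The sampler waits until the server is idle and the penalty expected at the next delivery has reached a threshold $\beta$. The threshold solves a fixed-point equation and equals the optimal time-average penalty, which is assumed finite. Taking $-p$ to be a mutual information, they obtained the policy that keeps the receiver best informed about a Markov source.

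In this paper we prove their theorem from first principles, for the same model (with service times of finite positive mean). Our contributions are the following:
\begin{itemize}
\item We express the expected penalty between two deliveries as $\sum_a w_a\E[p(a+Y)]$, where $Y$ is a service time and $\Pr[Y>a]\le w_a\le 1$ (Lemma~\ref{lem:cycle}). The identity holds for every causal policy, including those that randomize, use the whole past, or let samples wait in the queue. The optimization is then done one weight at a time.
\item We pass to time averages by counting the slots that overrun the horizon (Lemma~\ref{lem:horizon}). As a result, the regenerative assumption that \cite{SC18} places on the policies can be dropped.
\item We construct $\beta$ by a recursion that stops after finitely many steps (Lemma~\ref{lem:beta}). This also shows that the threshold is always reached.
\end{itemize}

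\subsection{Relationship with Previous Work}

Theorems~\ref{thm1} and~\ref{thm2} below are due to Sun and Cyr, apart from the extension to non-regenerative policies. Their journal paper \cite{SC19} adds uniqueness of $\beta$, continuous time, and a sampling rate constraint. The proof in \cite{SC18} makes four reductions before it optimizes a waiting time. They compare with our proof as follows:
\begin{itemize}
\item In \cite{SC18}, policies that sample while the server is busy are first discarded. Here one pathwise inequality, $A_n\le\Delta_n$, covers them.
\item In \cite{SC18}, renewal theory turns the time average into a ratio of expectations. Here the time average is bounded directly.
\item In \cite{SC18}, the ratio is removed by a version of Dinkelbach's method \cite{Dinkelbach} for Markov decision problems, quoted from \cite{Wiener}. Here no auxiliary control problem arises.
\item In \cite{SC18}, a sufficient statistic argument restricts attention to stationary randomized policies. Here Lemma~\ref{lem:cycle} applies to all policies at once.
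\end{itemize}
Later treatments of related models apply Dinkelbach's method to stationary waiting rules \cite{Arafa}, or work with average-cost optimality equations, as is done for non-monotone penalties in \cite{Shisher} and for preemptive service in \cite{Li}. We do not treat those extensions.

Several ideas that we use are known. Subtracting a constant $c$ from the penalty and testing the sign of $\E[p(a+Y)]-c$ is the last step of \cite{SC18}. Lemma~\ref{lem:cycle} is a conditional, discrete-time counterpart of the stationary age formula of Inoue et al.\ \cite{Inoue}, specialized to packets that do not wait. Moving bounded weights to their endpoints is the bathtub principle \cite[Theorem 1.14]{LiebLoss}. The summation over cycles in Lemma~\ref{lem:horizon} follows the usual proof of Wald's identity, and Lemma~\ref{lem:beta} is an instance of the marginal cost analysis of replacement theory \cite{Berg}. None of these results is assumed in the proof.

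\section{System Model}

Time is indexed by $\N=\{0,1,\ldots\}$. Samples of a source $X_n$ are taken at integer times $0=S_1\le S_2\le\cdots$ and join a single-server FIFO queue. The service times $Y_1,Y_2,\ldots$ are i.i.d.\ copies of an $\N$-valued random variable $Y$ with $0<\E[Y]<\infty$.\footnote{The condition $\E[Y]>0$ is implicit in \cite{SC18} and explicit in \cite{SC19}. If $Y\equiv0$, the optimal value is $p(0)$, and with this threshold the right-hand side of \eqref{eq:fixed} is $0/0$. We do allow $\Pr[Y=0]>0$.} Sample $i$ begins service at time $B_i$ and is delivered at time $D_i$, where
\[
B_i=\max\{S_i,D_{i-1}\},\qquad D_i=B_i+Y_i,\qquad D_0=0 .
\]
For $i\ge1$, we call the (possibly empty) set of slots $D_i\le n<D_{i+1}$ \emph{cycle $i$}. Since $D_i\ge Y_1+\cdots+Y_i\to\infty$ almost surely, the cycles partition the slots $n\ge D_1$. The age is $\Delta_n=n-S_i$ in cycle $i$. For $n<D_1$ it is $\Delta_n=\delta+n$, where $\delta\in\N$ is a constant.

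A policy $\pi=(S_1,S_2,\ldots)$ is \emph{causal} if, for every $i$,
\begin{equation}\label{eq:causal}
Y_i \text{ is independent of } \Hi_i=(S_1,\ldots,S_i,Y_1,\ldots,Y_{i-1}).
\end{equation}
Every sampler that uses no future information satisfies \eqref{eq:causal}, because it fixes $S_i$ before the service of sample $i$ begins. The class $\Pi$ of \cite{SC18} consists of such samplers whose inter-sampling times $S_{i+1}-S_i$ form a regenerative process. About this condition we need only that i.i.d.\ inter-sampling times with finite positive mean satisfy it.

\section{Mutual Information as a Function of the Age}\label{sec:mi}

This section is needed only for Theorem~\ref{thm2}. Let $\bm W_n=\{X_{S_i}:D_i\le n\}$. The freshness measure of \cite{SC18} is $I(X_n;\bm W_n)$, evaluated with the sampling and delivery times fixed at their realized values. Assume that $X_n$ is a Markov chain, that it is independent of the sampling and service times, and that
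\[
r(k)=I(X_{n+k};X_n)\in[0,\infty]
\]
does not depend on $n$, as for a stationary chain. These are the conditions under which \cite{SC18} works; see \cite[Lemma 1]{SC19}, where independence and stationarity are stated explicitly.

Given the freshest delivered sample, $X_n$ is independent of the older ones. The chain rule therefore gives
\begin{equation}\label{eq:mi}
I(X_n;\bm W_n)=r(\Delta_n),\qquad n\ge D_1 .
\end{equation}
For $n<D_1$, the set $\bm W_n$ is empty and the mutual information is zero. The data processing inequality \cite[Theorem 2.8.1]{Cover} states that $I(U;W)\le I(U;V)$ for a Markov chain $U\to V\to W$. Applied to $X_0\to X_k\to X_{k+1}$, it shows that $r$ is non-increasing.

\section{Online Sampling with a Threshold}

\subsection{Problem Formulation}

For a non-decreasing function $p:\N\to\mathbb R$, the two problems of \cite{SC18} are
\begin{align}
\popt&=\inf_{\pi\in\Pi}\ \limsup_{N\to\infty}J_N(\pi),\qquad
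J_N(\pi)=\frac1N\,\E\bigg[\sum_{n=1}^N p(\Delta_n)\bigg],\label{eq:problem}\\
\Iopt&=\sup_{\pi\in\Pi}\ \liminf_{N\to\infty}\frac1N\,\E\bigg[\sum_{n=1}^N I(X_n;\bm W_n)\bigg].\label{eq:problemI}
\end{align}
No sign or growth condition is imposed on $p$.

\subsection{The Optimal Policy}

\begin{theorem}\label{thm1}
Suppose that $p$ is non-decreasing, the $Y_i$ are i.i.d.\ with $0<\E[Y]<\infty$, and $\popt$ is finite. Then there is exactly one $\beta\in\mathbb R$ for which the policy
\begin{equation}\label{eq:policy}
S_{i+1}=\min\big\{n\in\N: n\ge D_i,\ \E[p(n+Y_{i+1}-S_i)\mid S_i,Y_i]\ge\beta\big\},
\end{equation}
where $D_i=S_i+Y_i$, is well defined and satisfies
\begin{equation}\label{eq:fixed}
\beta=\frac{\E\big[\sum_{n=D_i}^{D_{i+1}-1}p(n-S_i)\big]}{\E[D_{i+1}-D_i]}.
\end{equation}
This policy is optimal for \eqref{eq:problem}, and $\beta=\popt$. Moreover, $\liminf_{N}J_N(\pi)\ge\beta$ for every causal policy $\pi$, regenerative or not.
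\end{theorem}
\begin{proof}
The proof occupies Section~\ref{sec:proof}.
\end{proof}

The result for mutual information is a special case.

\begin{theorem}\label{thm2}
Suppose that the assumptions of Section~\ref{sec:mi} hold, the $Y_i$ are i.i.d.\ with $0<\E[Y]<\infty$, and $\Iopt$ is finite. Then the policy
\[
S_{i+1}=\min\big\{n\in\N:n\ge D_i,\ I(X_{n+Y_{i+1}};X_{S_i}\mid Y_{i+1})\le\beta\big\}
\]
is optimal for \eqref{eq:problemI}, where $\beta\ge0$ is the unique threshold for which the policy is well defined and
\[
\beta=\frac{\E\big[\sum_{n=D_i}^{D_{i+1}-1}I(X_n;X_{S_i})\big]}{\E[D_{i+1}-D_i]}.
\]
Moreover, $\beta=\Iopt$.
\end{theorem}
\begin{proof}
Let $y$ be the least integer with $\Pr[Y=y]>0$. Under the policy $S_{i+1}=D_i$, the age equals $y$ at some time $n\ge\max\{1,D_1\}$ with positive probability. Since $\Iopt$ is finite, so is $r(y)$. Thus $p(k)=-r(\max\{k,y\})$ is bounded and non-decreasing. For $n\ge D_1$ we have $\Delta_n\ge y$, so $I(X_n;\bm W_n)=-p(\Delta_n)$ by \eqref{eq:mi}. The slots before $D_1$ change the expected sum by at most $r(y)\E[Y]$. Finally, with $S_i$ fixed,
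$I(X_{n+Y_{i+1}};X_{S_i}\mid Y_{i+1})=-\E[p(n+Y-S_i)]$.
Apply Theorem~\ref{thm1} to $p$ and reverse the signs.
\end{proof}

\section{Proof of Theorem \ref{thm1}}\label{sec:proof}

Adding a constant to $p$ adds it to $\beta$ and to every $J_N(\pi)$, so we may assume $p\ge0$. For $a\in\N$, write
\[
q_a=\Pr[Y>a],\qquad \hat f(a)=\E[f(a+Y)],\qquad g=\hat p .
\]
Then $\sum_a q_a=\E[Y]$, and $g$ is non-decreasing with values in $[0,\infty]$. We use the convention $0\cdot\infty=0$. Call $f:\N\to\mathbb R$ \emph{admissible} if it is negative at only finitely many points. For such $f$, every series over $a$ below has only finitely many negative terms.

\subsection{The Penalty of One Cycle}

For $n$ in cycle $i$, let $A_n=n-B_i$ be the age without the queueing delay, so that $A_n\le\Delta_n$. Put
\[
C_i(f)=\sum_{n=D_i}^{D_{i+1}-1}f(A_n),\qquad L_i=B_{i+1}-B_i\ge Y_i .
\]

\begin{lemma}\label{lem:cycle}
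For every causal policy and every admissible $f$,
\[
\E[C_i(f)\mid\Hi_i]=\sum_{a\ge0}w_a\hat f(a),\qquad\text{where}\quad w_a=\Pr[L_i>a\mid\Hi_i]\in[q_a,1].
\]
\end{lemma}
\begin{proof}
In cycle $i$, $A_n$ runs through $Y_i,\ldots,L_i+Y_{i+1}-1$. Separating the first $Y_{i+1}$ values from the others gives
\[
C_i(f)=\sum_{a\ge0}\Big(f(a+Y_i)\,\ind\{Y_{i+1}>a\}+f(a+Y_{i+1})\,\ind\{Y_i\le a<L_i\}\Big).
\]
Condition on $\Hi_i$. By \eqref{eq:causal}, both $Y_i$ and $Y_{i+1}$ have the law of $Y$. Also, $Y_{i+1}$ is independent of $(Y_i,L_i)$, because $\Hi_{i+1}$ determines $(\Hi_i,Y_i,L_i)$. Hence the $a$-th term has conditional mean
\[
\hat f(a)\big(\Pr[Y_i>a\mid\Hi_i]+\Pr[Y_i\le a<L_i\mid\Hi_i]\big).
\]
The first probability is $q_a$, and the two add up to $w_a$.
\end{proof}

Minimizing each term over $w_a\in[q_a,1]$, we obtain
\begin{equation}\label{eq:lower}
\E[C_i(f)\mid\Hi_i]\ \ge\ \Phi(f):=\sum_{a\ge0}\min\{\hat f(a),\,q_a\hat f(a)\}\qquad\text{for every causal policy.}
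\end{equation}

Threshold policies attain this bound. Let $\pi_c$ be the policy \eqref{eq:policy} with threshold $c$. The expectation in \eqref{eq:policy} is $g(n-S_i)$, so $\pi_c$ is well defined exactly when $\tau=\min\{a:g(a)\ge c\}$ exists. In that case $p(k)\ge c$ for some $k$, so $p-c$ is admissible. Under $\pi_c$ we have $B_i=S_i$, $A_n=\Delta_n$, and $L_i=\max\{Y_i,\tau\}$. In particular, $\pi_c\in\Pi$. Its weights are $w_a=1$ where $g(a)<c$ and $w_a=q_a$ elsewhere, so
\begin{equation}\label{eq:equal}
\E[C_i(p-c)\mid\Hi_i]=\sum_{a<\tau}\big(g(a)-c\big)+\sum_{a\ge\tau}q_a\big(g(a)-c\big)=\Phi(p-c)\qquad\text{under }\pi_c .
\end{equation}
Since $\E[D_{i+1}-D_i]=\E[\max\{Y,\tau\}]$ is finite and positive, the fixed-point equation \eqref{eq:fixed} is equivalent to $\Phi(p-\beta)=0$. By \eqref{eq:equal}, $\Phi(p-c)$ is finite if and only if
\[
G:=\sum_{a\ge0}q_a\,g(a)<\infty .
\]

\subsection{From Cycles to Time Averages}

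\begin{lemma}\label{lem:horizon}
Suppose that $\pi_c$ is well defined.
\begin{itemize}
\item[(a)] If $\Phi(p-c)>0$, then $\liminf_N J_N(\pi)\ge c$ for every causal policy $\pi$.
\item[(b)] If $\Phi(p-c)=0$, then $\limsup_N J_N(\pi_c)\le c$.
\end{itemize}
\end{lemma}
\begin{proof}
As $0\le p(\Delta_0)\le p(\delta)$, it suffices to bound $\E\big[\sum_{n=0}^N(p(\Delta_n)-c)\big]$ uniformly in $N$, from below in (a) and from above in (b).

Let $f(k)\ge0$ for all $k>K$. The cycles with $B_i\le N$ cover the slots $D_1\le n\le N$, so
\[
V(f):=\sum_{i\ge1}\ind\{B_i\le N\}\,C_i(f)=\sum_{n=D_1}^N f(A_n)+R(f),
\]
where $R(f)$ sums $f(A_n)$ over the slots $n>N$ of these cycles. In such a slot $A_n\ge n-N$. Hence \emph{at most $K$ terms of $R(f)$ have $A_n\le K$}. In particular, at most $N+1+K$ slots contribute negatively to $V(f)$, each by a bounded amount, and we may take expectations term by term. Since $\Hi_i$ determines $B_i$,
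\begin{equation}\label{eq:sum}
\E[V(f)]=\sum_{i\ge1}\E\Big[\ind\{B_i\le N\}\,\E[C_i(f)\mid\Hi_i]\Big].
\end{equation}

(a) For $K$ with $p(K)\ge c$, let $f_K(k)=(p(k)-c)\,\ind\{k\le K\}$. These functions increase to $p-c$ as $K\to\infty$, and each $\Phi(f_K)$ is a finite sum. By monotone convergence, $\Phi(f_K)\to\Phi(p-c)>0$. Fix $K$ with $\Phi(f_K)\ge0$. Then $\E[V(f_K)]\ge0$ by \eqref{eq:lower} and \eqref{eq:sum}, while $R(f_K)\le K(p(K)-c)$. Since $p(\Delta_n)-c\ge p(A_n)-c\ge f_K(A_n)$,
\[
\E\bigg[\sum_{n=D_1}^N\big(p(\Delta_n)-c\big)\bigg]\ge-K\big(p(K)-c\big).
\]
The slots before $D_1$ contribute at least $-|c|\,\E[Y]$.

(b) Fix $K$ with $p(K)\ge c$. Under $\pi_c$ we have $\E[V(p-c)]=0$ by \eqref{eq:equal} and \eqref{eq:sum}, while $R(p-c)\ge-K|c|$. Since $A_n=\Delta_n$,
\[
\E\bigg[\sum_{n=D_1}^N\big(p(\Delta_n)-c\big)\bigg]\le K|c| .
\]
The slots before $D_1$ contribute at most $|c|\,\E[Y]+\sum_a q_a\,p(\delta+a)$. If $\Pr[Y\ge\delta]=0$, this series has finitely many nonzero terms. Otherwise $p(\delta+a)\le g(a)/\Pr[Y\ge\delta]$, and the series converges because $G<\infty$.
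\end{proof}

\subsection{The Optimal Threshold}

\begin{lemma}\label{lem:beta}
If $G<\infty$, there is a $\beta\in\mathbb R$ such that $\pi_\beta$ is well defined and $\Phi(p-\beta)=0$.
\end{lemma}
\begin{proof}
Every $g(a)$ is finite, since either $Y$ is bounded or all $q_a$ are positive. Consider the weighted averages
\begin{equation}\label{eq:rho}
\rho_t=\frac{\sum_{a<t}g(a)+\sum_{a\ge t}q_a\,g(a)}{t+\sum_{a\ge t}q_a},\qquad t\in\N .
\end{equation}
Passing from $t$ to $t+1$ adds weight $1-q_t\ge0$ to the value $g(t)$. Hence
\begin{equation}\label{eq:step}
g(t)<\rho_t\quad\Longrightarrow\quad g(t)<\rho_{t+1}\le\rho_t .
\end{equation}
If $g(t)<\rho_t$ held for all $t$, every value of $g$ would lie strictly below $\rho_0$, which is an average of these values. So there is a first $\tau$ with $g(\tau)\ge\rho_\tau$. Put $\beta=\rho_\tau$. If $\tau\ge1$, then $g(\tau-1)<\beta$ by \eqref{eq:step}. Thus $\tau=\min\{a:g(a)\ge\beta\}$, and \eqref{eq:equal} and \eqref{eq:rho} give $\Phi(p-\beta)=0$.
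\end{proof}

We can now prove Theorem~\ref{thm1}. If $G=\infty$, then $g$ is unbounded, so for every $c$ the policy $\pi_c$ is well defined and $\Phi(p-c)=\infty$. Lemma~\ref{lem:horizon}(a) would then give $\popt=\infty$. Hence $G<\infty$, and Lemma~\ref{lem:beta} provides a solution of \eqref{eq:policy} and \eqref{eq:fixed}.

Let $\beta$ be any solution, so that $\Phi(p-\beta)=0$, and let $c<\beta$. Then $\pi_c$ is well defined. Replacing $\beta$ by $c$ raises the $a$-th term of $\Phi$ by at least $q_a(\beta-c)$, so $\Phi(p-c)>0$. Letting $c\uparrow\beta$ in Lemma~\ref{lem:horizon}(a) gives $\liminf_N J_N(\pi)\ge\beta$ for every causal $\pi$. By Lemma~\ref{lem:horizon}(b), the policy $\pi_\beta\in\Pi$ attains this bound. It is therefore optimal and $\beta=\popt$, which also shows that the solution is unique. \hfill$\square$

\section{Numerical Example}

Let $p(k)=k$, and let $Y$ be uniform on $\{1,5\}$. Then $g(a)=a+3$ and $(q_0,q_1,\ldots)=(1,\frac12,\frac12,\frac12,\frac12,0,\ldots)$. The recursion of Lemma~\ref{lem:beta} gives
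\[
g(0)=3<\rho_0=\tfrac{14}{3},\qquad g(1)=4<\rho_1=\tfrac{14}{3},\qquad g(2)=5\ge\rho_2=\tfrac{32}{7}.
\]
Hence $\tau=2$ and $\popt=32/7$. The sampler pauses for one slot after a short service and does not pause after a long one. As a check on \eqref{eq:fixed}, the pairs $(Y_i,Y_{i+1})=(1,1),(1,5),(5,1),(5,5)$ give cycle penalties $3,21,5,35$ and cycle lengths $2,6,1,5$. The ratio of the totals is $64/14=32/7$.

\section{Conclusion}

We have reproved the sampling theorem of Sun and Cyr for non-decreasing age penalties with a finite optimal value and i.i.d.\ service times of finite positive mean. A causal policy influences the expected penalty of a cycle only through weights $w_a\in[q_a,1]$. Once the optimal value is subtracted from the penalty, the threshold policy makes the best choice of all these weights simultaneously. This accounts for the form of the policy and for the value of the threshold, and it requires no regenerative structure.

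\end{document}
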